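\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}

\title{\bf A Lie-Algebraic Criterion for Uniqueness of Forward Stochastic Differential Equations under Inside Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
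We study uniqueness for the state equation of insider control, a forward \textit{stochastic differential equation} (SDE) driven by a multidimensional Brownian motion, with smooth diffusion fields and an anticipating, locally Lipschitz drift. Solutions may anticipate, but they must have the usual brackets and obey the substitution rule for smooth test functions, so that It\^o's formula holds for them. We attach to the diffusion fields a decreasing sequence of distributions. On the open dense set where these have locally constant rank, uniqueness holds if and only if the sequence reaches zero, and if and only if a flow transformation makes the system triangular. Where it does not reach zero, an arbitrarily short look into the future produces infinitely many local solutions. For linear systems with constant noise matrices no rank assumption is needed: uniqueness holds for all initial values exactly when these matrices generate a solvable Lie algebra. For $d^-X=\cos X\,d^-B^1+\sin X\,d^-B^2$, the solutions adapted to such a look-ahead filtration are dense among all continuous adapted processes with the same initial value.

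\vspace{2mm}
\noindent{\bf Keywords:}\quad Inside information, forward integral, anticipative stochastic calculus, uniqueness, solvable Lie algebra, convex integration

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 60H10, 60H05, 93E20, 60L20

\section{Introduction}

Models of an agent with advance information go back to Kyle \cite{Kyle} and Back \cite{Back}. Pikovsky and Karatzas \cite{PK} treat the investment problem of such an agent by enlarging the filtration, which requires the noise to remain a semimartingale. Biagini and \O ksendal \cite{BO} remove this requirement by writing the dynamics with the forward integral of Russo and Vallois \cite{RV93}. Hu and \O ksendal \cite{HO} use this integral for an insider who sees the noise a short time ahead, and Draouil and \O ksendal \cite{DO} use it for general control problems. A performance functional only makes sense if the control determines the state. One therefore needs to know whether
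\begin{equation}\label{state}
d^-X_t=b(t,X_t)\,dt+\sum_{i=1}^d\sigma_i(X_t)\,d^-B^i_t,\qquad X_t\in\R^n,
\end{equation}
has at most one solution. The random drift $b$ contains the insider's control.

Ye and Shi \cite{YS} point out that substituting the inside information into a parameterized It\^o equation gives existence, but leaves uniqueness open. They prove uniqueness for a scalar state, a scalar noise and controls that are differentiable in time. Following Russo and Vallois \cite{RV00}, they remove the noise by the flow transformation of Doss \cite{Doss} and Sussmann \cite{Suss}. The computation uses two properties of a solution: its brackets are the expected ones, and $d^-X$ may be replaced by the right-hand side of \eqref{state} inside a forward integral. Since the forward integral has no general chain rule (see \cite{CDR}), we make these two properties the definition of a solution.

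The other uniqueness theorems known to us are of two kinds. The first kind again concerns a scalar equation and a transformation that removes one noise; see Errami and Russo \cite{ER} and Coviello and Russo \cite{CR}. The second kind prescribes the structure of the solution in advance, through Malliavin regularity \cite{OP}, It\^o fields \cite{FR}, an explicit form \cite{Nourdin}, or a rough path expansion \cite{Gub,CFV}. The link between rough paths and regularization is studied in \cite{GORT}. For It\^o equations, Yamato \cite{Yam} and Kunita \cite{Kun} extend the Doss--Sussmann representation to nilpotent and solvable Lie algebras. In their setting uniqueness is known beforehand, and the Lie algebra only governs the form of the solution.

We show that for forward equations the Lie algebra governs uniqueness itself, and that the method of flow transformation reaches exactly as far as uniqueness does. We define from the smooth fields $\sigma_i$ a decreasing sequence of distributions $\D_1\supset\D_2\supset\cdots$ with limit $\D_\infty$. A point is called regular if their ranks are constant near it. Regular points form an open dense set, which is all of $\R^n$ for analytic fields satisfying H\"ormander's condition. The results are as follows.
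\begin{itemize}
\item On an open set of regular points, uniqueness holds for all drifts and initial values if and only if $\D_\infty=0$, and if and only if the system can locally be made triangular (Theorem \ref{main}).
\item From a regular point with $\D_\infty\ne0$ there start infinitely many local solutions, adapted to any filtration that looks a fixed time ahead. If $\D_\infty=\R^n$ everywhere, and the coefficients satisfy global bounds, the solutions approximate every continuous adapted process with the right initial value (Theorem \ref{wild}).
\item For the state equation of the \textit{linear-quadratic} (LQ) problem, with constant matrices and Lipschitz controls, uniqueness for all data is equivalent to solvability of the Lie algebra generated by the noise matrices (Theorem \ref{linear}).
\end{itemize}
With two or more noises, non-uniqueness is the typical case, even for a scalar state. It does not come from a failure of the calculus, since every solution that we construct obeys It\^o's formula.

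The construction is an iteration in the manner of convex integration \cite{Nash,Gromov,DS}. We regard a path as a current, as in \cite{FGGT}, and correct its error by small, fast oscillations. That such oscillations create area terms is known from Wong--Zakai approximation \cite{Suss91}. The difficulty here is that the noise cannot be perturbed, and that one oscillation must correct the error for all test functions at once. We reduce this to inverting an underdetermined linear differential operator by another differential operator, in the spirit of \cite[Section 2.3.8]{Gromov}. The condition $\D_\infty\neq0$ supplies the inverse.

Section 2 gives the setting and the main statements. Section 3 proves uniqueness, and Section 4 constructs the additional solutions. Section 5 treats linear systems, Section 6 gives examples, and Section 7 concludes. Two estimates are proved in the Appendix.

\section{Preliminaries and problem statement}

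Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a $d$-dimensional Brownian motion $(B_t)_{t\ge0}$ with augmented filtration $(\mathcal F_t)$. Repeated indices $i,j\in\{1,\dots,d\}$ are summed. We write $f_{s,t}=f_t-f_s$, $I=[0,T+1]$ and
\[
\alpha=0.49 .
\]
For a path, $\|\cdot\|_\gamma$ and $\|\cdot\|_{\Lip}$ denote the supremum norm plus the $\gamma$-H\"older, respectively Lipschitz, seminorm. The space $C_b^\infty$ consists of the smooth maps that are bounded together with all their derivatives. Constants $C$, and those implicit in $O(\cdot)$, may be random. The letter $\delta$ always denotes a number $2^{-k}$ with $k\ge1$.

\subsection{Preliminaries}

Let $\tau$ be a random variable with values in $(0,T]$. Continuous processes given only on $[0,\tau]$ are extended as constants. The forward integral and the bracket are
\[
\int_0^tH\,d^-X=\lim_{\eps\downarrow0}\frac1\eps\int_0^tH_sX_{s,s+\eps}\,ds,\qquad
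[H,X]_t=\lim_{\eps\downarrow0}\frac1\eps\int_0^tH_{s,s+\eps}X_{s,s+\eps}\,ds,
\]
where the limits are in probability, uniformly on $[0,\tau]$. They do not depend on which continuous extension is used.

Put $\BB^{ij}_{s,t}=\int_s^tB^i_{s,r}\,dB^j_r$ (It\^o integral), $\BB^{\circ}_{s,t}=\BB_{s,t}+\frac12(t-s)\mathrm{Id}$ and $\mathbb A^{ij}=\frac12(\BB^{ij}-\BB^{ji})$. We use the following standard facts; see \cite[Chapters 3, 4, 7--9]{FH} and \cite[Chapters 10, 11]{FV}.

\medskip
\noindent\textbf{(R1)} On bounded intervals, $|B_{s,t}|\le K|t-s|^\alpha$ and $|\BB_{s,t}|\le K|t-s|^{2\alpha}$, where $K$ has all moments. Moreover $\BB^{ij}_{s,t}=\BB^{ij}_{s,r}+\BB^{ij}_{r,t}+B^i_{s,r}B^j_{r,t}$ and $\BB^{ij}_{s,t}+\BB^{ji}_{s,t}=B^i_{s,t}B^j_{s,t}-(t-s)\mathbf 1_{i=j}$.

\smallskip
\noindent\textbf{(R2)} If $|\Xi_{s,t}-\Xi_{s,r}-\Xi_{r,t}|\le L|t-s|^{3\alpha}$ for $s\le r\le t$, then the Riemann sums of $\Xi$ converge to the increments of a path $\mathcal I$, and $|\mathcal I_{s,t}-\Xi_{s,t}|\le cL|t-s|^{3\alpha}$ with a universal constant $c$.

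\smallskip
\noindent\textbf{(R3)} A path $H$ is \textit{controlled} if $H_{s,t}=H'_i(s)B^i_{s,t}+O(|t-s|^{2\alpha})$ with $\alpha$-H\"older derivatives $H'_i$. Smooth functions of controlled paths are controlled, with derivatives given by the chain rule. If $H_1,\dots,H_d$ are controlled, there is a path $\mathcal I$ with
\[
\mathcal I_{s,t}=H_j(s)B^j_{s,t}+(H_j)'_i(s)\BB^{ij}_{s,t}+O(|t-s|^{3\alpha}).
\]

\noindent\textbf{(R4)} If $\sigma_i\in C_b^\infty$, the equation $dX=\sigma_i(X)\circ dB^i$ has an adapted flow of smooth diffeomorphisms $\Phi_t$. Almost surely, the first and second derivatives of $\Phi_t$ and $\Phi_t^{-1}$ are bounded on $I\times\R^n$, the path $t\mapsto D\Phi_t(z)$ is $\alpha$-H\"older uniformly in $z$, and uniformly in $z$,
\begin{equation}\label{davie}
\Phi_t(z)=x+\sigma_i(x)B^i_{s,t}+(D\sigma_j\sigma_i)(x)\BB^{\circ ij}_{s,t}+O(|t-s|^{3\alpha}),\qquad x=\Phi_s(z).
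\end{equation}
For linear $\sigma_i$ the same holds for $z$ in bounded sets.

\medskip
The next lemma is proved in the Appendix.

\begin{mylem}\label{avg}
For $\eps\in[\delta^{1.1},\delta^{0.9}]$, let $\kappa_{\delta,\eps}(s)$, $s\in[0,T]$, be continuous processes such that:

(i) $\kappa_{\delta,\eps}(s)$ is a function of the increments of $B$ on $[s-\delta,s+\eps+\delta]$, and $s\mapsto\mathbb E\kappa_{\delta,\eps}(s)$ is $\delta$-periodic with average zero;

(ii) $|\kappa_{\delta,\eps}|\le K\delta^{-0.07}$ and $|\kappa_{\delta,\eps}-\kappa_{\delta,\eps'}|\le K\delta^{-3}|\eps-\eps'|^\alpha$, for one random variable $K$ with all moments.

\noindent Then, almost surely as $\delta\to0$, $\int_0^tf(s)\kappa_{\delta,\eps}(s)\,ds\to0$ uniformly in $\eps$, $t\le T$ and $\|f\|_\alpha\le1$.
\end{mylem}

By (R1) the lemma applies to $\BB^{ij}_{s,s+\eps}/\eps$. The intervals $[\delta^{1.1},\delta^{0.9}]$ cover all small $\eps$, so almost surely
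\begin{equation}\label{rho}
\varrho(\eps):=\sup_{\eps'\le\eps}\ \sup_{t\le T,\ \|f\|_\alpha\le1}\Big|\frac1{\eps'}\int_0^tf(s)\BB_{s,s+\eps'}\,ds\Big|\longrightarrow0\qquad(\eps\to0).
\end{equation}

\subsection{Problem statement}

We consider \eqref{state} under the following standing assumption.

\smallskip
\textbf{(H1)} The $\sigma_i$ are smooth deterministic vector fields on $\R^n$. The drift $b:\Omega\times[0,T]\times\R^n\to\R^n$ is measurable. Almost surely, it is bounded and Lipschitz in $x$ on bounded sets of $(t,x)$.

\smallskip
No adaptedness is assumed. We put $b=0$ for $t>T$, and $b^\circ=b-\frac12D\sigma_i\sigma_i$. On $\R^{1+d+n}$ we use coordinates $(t,w,x)$, and we write
\[
Z_t=(t,B_t,X_t),\qquad V_i=\partial_{w_i}+\sigma_i(x),\qquad\theta=dx-\sigma_i(x)\,dw^i .
\]
A vector $v\in\R^n$ is identified with $(0,0,v)$.

\begin{mydef}\label{sol}
A continuous process $X$ is a solution of \eqref{state} on $[0,\tau]$ if the following hold on $[0,\tau]$.

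(S1) $[X^k,B^i]=\int_0^\cdot\sigma_i^k(X_s)\,ds$ and $[X^k,X^l]=\int_0^\cdot(\sigma_i^k\sigma_i^l)(X_s)\,ds$.

(S2) For every $\psi\in C^\infty(\R^{1+d+n})$, the forward integrals of $\psi(Z)$ with respect to $X$ and $B$ exist, and
\[
\int_0^t\psi(Z_s)\,d^-X_s=\int_0^t\psi(Z_s)b(s,X_s)\,ds+\int_0^t\psi(Z_s)\sigma_i(X_s)\,d^-B^i_s .
\]
\end{mydef}

These are the two rules used in the Appendix of \cite{YS}. Definitions with test functions are customary in calculus via regularization; see \cite{RV00,ER,CR}. Requiring only the case $\psi=1$ would enlarge the class of solutions. Our non-uniqueness results hold a fortiori for that class, and we claim no uniqueness for it.

\begin{Remark}\label{control}
The inside information $Y$ and a control $u$ may enter $b$ in any way compatible with (H1). If they also enter the diffusion, through smooth functions $\sigma_i(t,x,u,Y)$, and $u$ has Lipschitz paths, we add $(t,u,Y)$ to the state. The new components have no diffusion term, and a solution means a solution of this enlarged system.
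\end{Remark}

Let $\g$ be the Lie algebra generated by $\sigma_1,\dots,\sigma_d$, and let $\g'=[\g,\g]$ be the span of their iterated brackets of length at least two.

\begin{mydef}
Put $\D_1(x)=\{W(x):W\in\g'\}$ and, for $k\ge1$,
\[
\h_k(x)=\{W\in\g':W(x)\in\D_k(x)\},\qquad
\D_{k+1}(x)=\operatorname{span}\{[W,W'](x):W,W'\in\h_k(x)\}.
\]
These spaces decrease with $k$, and they are constant once two consecutive ones agree. We write $\D_\infty=\D_{n+1}=\D_{n+2}$. A point is \textit{regular} if all the $\D_k$ have constant dimension near it.
\end{mydef}

\begin{mydef}
The system is \textit{triangularizable} at $(w_0,x_0)$ if there are smooth real functions $f^1,\dots,f^M$ of $(w,x)$, and smooth maps $a_{ik}$ and $G$, such that near $(w_0,x_0)$
\begin{equation}\label{tri}
V_if^k=a_{ik}(w,f^1,\dots,f^{k-1}),\qquad x=G(w,f^1,\dots,f^M).
\end{equation}
\end{mydef}

The Doss--Sussmann transformation is the case $a_{ik}=0$.

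\begin{mythm}\label{main}
Let $O\subset\R^n$ be an open set of regular points. The following are equivalent.

(i) For every drift as in (H1), any two $O$-valued solutions of \eqref{state} on the same interval $[0,\tau]$ with the same, possibly random, initial value are indistinguishable.

(ii) $\D_\infty(x)=0$ for all $x\in O$.

(iii) The system is triangularizable at every point of $\R^d\times O$.
\end{mythm}

When (ii) fails, a short look ahead is enough to produce other solutions.

\smallskip
\textbf{(H2)} $\mathbb H=(\mathcal H_t)$ is a complete filtration such that $\mathcal F_{t+h}\subset\mathcal H_t$ for some $h>0$ and all $t\le T$, and $b$ is $\mathbb H$-progressive. For $t>T$ we put $\mathcal H_t=\mathcal F$.

\begin{mythm}\label{wild}
Assume (H1) and (H2), and let $x_0\in\R^n$ and $\eta>0$.

(a) Suppose that $x_0$ is regular and $\D_\infty(x_0)\ne0$. For every $M\ge2$ and every neighborhood of $x_0$, there are a stopping time $\tau>0$ and $M$ adapted solutions on $[0,\tau]$ that start at $x_0$, stay in that neighborhood, and are pairwise distinct with probability at least $1-\eta$.

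(b) Suppose that $\sigma_i\in C_b^\infty$, that $b$ is almost surely bounded and Lipschitz in $x$ on $[0,T]\times\R^n$, and that $\D_2(x)=\R^n$ for all $x$. For every continuous adapted process $\Gamma$ with $\Gamma_0=x_0$, there is an adapted solution $X$ on $[0,T]$ with $X_0=x_0$ and
\[
\mathbb P\Big(\sup_{t\le T}|X_t-\Gamma_t|>\eta\Big)\le\eta .
\]

In both cases ``adapted'' refers to $\mathbb H$. The limits in (S1) and (S2) hold almost surely, simultaneously for all $\psi$, and $X_{s,t}-\sigma_i(X_s)B^i_{s,t}=o(|t-s|^{1/2})$ uniformly.
\end{mythm}

\begin{Remark}
The condition on $\mathbb H$ holds for $\mathcal H_t=\mathcal F_{t+h}$. It also holds for $\mathcal H_t=\mathcal F_t\vee\sigma(Y)$ when the real random variable $Y$ generates $\mathcal F_{T_0}$, with $T_0>T$. Some such condition is needed. If $B$ is an $\mathbb H$-semimartingale, then $\mathbb H$-adapted solutions solve an It\^o equation and are unique. This is the case under Jacod's hypothesis \cite{Jacod}, which covers the Gaussian variable used in \cite{YS}.
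\end{Remark}

\section{Uniqueness via flow transformation}

We write $\Lie_U$ for the Lie derivative, so that $(\Lie_U\omega)(\xi)=U(\omega(\xi))-\omega([U,\xi])$ for a $1$-form $\omega$. Together with Cartan's formula for $d\omega$, this gives, for any vector fields $W,W'$,
\begin{equation}\label{cartan}
\omega([W,W'])=d\omega(W,W')-(\Lie_W\omega)(W')+(\Lie_{W'}\omega)(W).
\end{equation}
This identity drives both halves of Theorem \ref{main}.

A \textit{$k$-bracket} is a locally defined vector field
\begin{equation}\label{kbr}
S=\sum_{a,b}c_ac'_b\,[W_a,W'_b],
\end{equation}
where $W_a,W'_b\in\g'$, and $c_a,c'_b$ are smooth functions of $x$ such that $\xi=\sum c_aW_a$ and $\xi'=\sum c_b'W_b'$ take values in $\D_k$. Freezing the coefficients at a point shows that $S$ takes values in $\D_{k+1}$.

\begin{mylem}\label{flag}
Suppose that $\D_1,\dots,\D_k$ have constant dimension on an open set. On this set:

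(a) $\D_k$ is smooth, and it is invariant: $[U,\xi]$ is a section of $\D_k$ whenever $\xi$ is one and $U\in\g$;

(b) $\D_{k+1}(x)$ is spanned by the values at $x$ of $k$-brackets;

(c) $\D_k$ is involutive.
\end{mylem}

\begin{proof}
For $k=1$, (a) holds because $\g'$ is an ideal. Assume (a) for $k$, and let $W\in\h_k(x)$. Let $\xi$ be the orthogonal projection of $W$ onto $\D_k$. Then $W-\xi$ is a section of $\D_1$ that vanishes at $x$. In a local frame $W_a\in\g'$ of $\D_1$ we get $\xi=W-\sum\gamma_aW_a$ with $\gamma_a(x)=0$. Do the same for $W'\in\h_k(x)$. The resulting $k$-bracket equals $[W,W'](x)$ at $x$, which proves (b).

If $\D_{k+1}$ also has constant dimension, it is therefore locally spanned by $k$-brackets, and so it is smooth. For $U\in\g$, Jacobi's identity shows that $[U,S]$ is the sum of two expressions of the form \eqref{kbr}. In the first, $\sum c_aW_a$ is replaced by $\sum(Uc_a)W_a+\sum c_a[U,W_a]=[U,\xi]$, a section of $\D_k$. The second is symmetric. Both are $k$-brackets, so (a) holds for $k+1$.

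For (c), let $\omega$ vanish on $\D_k$. By (a), so does $\Lie_W\omega$ for $W\in\g'$. For $W,W'\in\h_k(x)$, \eqref{cartan} gives $d\omega(W,W')=\omega([W,W'])=0$ at $x$. Every vector of $\D_k(x)$ is such a value $W(x)$, so $\D_k$ is involutive.
\end{proof}

\begin{Corollary}\label{regular}
The regular points form an open dense set. If the $\sigma_i$ are analytic and $\g$ spans $\R^n$ at every point, then every point is regular.
\end{Corollary}

\begin{proof}
The dimension of $\D_1$ is lower semicontinuous. By Lemma \ref{flag}(b), so is that of $\D_{k+1}$ on any open set where $\D_1,\dots,\D_k$ have constant dimension. A bounded lower semicontinuous integer-valued function is locally constant on an open dense set, and the first claim follows by induction.

The spaces $\D_k(x)$ are determined, independently of coordinates, by the space $\mathcal J_x$ of $1$-jets at $x$ of elements of $\g'$. Let $\phi_s$ be the local flow of $\sigma_i$, and let $W\in\g'$. The $1$-jet of $\phi_s^*W$ at $x$ is analytic in $s$, and its derivatives at $s=0$ are the jets of $(\operatorname{ad}\sigma_i)^lW\in\g'$. Hence $\phi_s^*$ maps $\mathcal J_{\phi_s(x)}$ into $\mathcal J_x$, and onto it by reversing the flow. So $\dim\D_k$ is constant along these flows, and Chow's theorem shows that it is constant.
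\end{proof}

Let $\mathfrak v$ be the Lie algebra generated by the $V_i$. Since $[V_i,V_j]=[\sigma_i,\sigma_j]$, and $[V_i,W]=[\sigma_i,W]$ for $W\in\g$, we have $\mathfrak v=\operatorname{span}\{V_i\}\oplus\g'$.

\begin{mypro}\label{triang}
If $x_0$ is regular and $\D_\infty(x_0)=0$, then the system is triangularizable at $(w_0,x_0)$ for every $w_0$.
\end{mypro}

\begin{proof}
We work near $(w_0,x_0)$ in $\R^{d+n}$, where the $\D_k$ are involutive and invariant under $\mathfrak v$. Let $r_k=\dim\D_k$. The values of $\mathfrak v$ form an involutive distribution $\mathcal V$ of dimension $d+r_1$. Choose $n-r_1$ independent first integrals of $\mathcal V$, and call them the functions of level $0$. They satisfy $V_if=0$, and their differentials in $x$ form a basis of $(\R^n/\D_1)^*$.

Let $k\ge1$ and $\mathcal Q=(\D_k/\D_{k+1})^*$. A section of $\mathcal Q$ is represented by a $1$-form $\omega$ vanishing on $\D_{k+1}$, and two forms are identified if they agree on $\D_k$. By invariance, $\Lie_U$ acts on these sections for $U\in\mathfrak v$.

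Suppose that $U$ vanishes at a point $(w,x)$. Then $U\in\h_k(x)$. For $W'\in\h_k(x)$, \eqref{cartan} gives $(\Lie_U\omega)(W')=-\omega([U,W'])=0$ at that point. Thus the value of $\Lie_U\omega$ in $\mathcal Q$ at a point depends on $U$ only through its value there. So $\nabla_U=\Lie_U$ defines a connection on $\mathcal Q$ along $\mathcal V$. It is flat, because $[\Lie_U,\Lie_{U'}]=\Lie_{[U,U']}$. Parallel transport from a transversal gives a smooth local frame of $\mathcal Q$ that is parallel along $\mathcal V$.

Let $\omega$ be a member of this frame, so that $\Lie_U\omega$ vanishes on $\D_k$ for all $U\in\mathfrak v$. Applying \eqref{cartan} with $W,W'\in\h_k(x)$ shows that $d\omega$ vanishes on $\D_k\times\D_k$. The Poincar\'e lemma on the leaves of $\D_k$, with smooth dependence on parameters, gives a function $f$ with $df=\omega$ on $\D_k$. On $\D_k$ we then have
\[
d(V_if)=\Lie_{V_i}df=\Lie_{V_i}\omega=0 .
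\]
This yields $r_k-r_{k+1}$ functions of level $k$.

Since $\D_\infty=0$, we obtain $n$ functions in all, and together with $w$ they form a coordinate system. The distribution $\D_k$ is the common kernel of $dw$ and of the differentials of the functions of level less than $k$. Hence, on a coordinate cube, if $f$ has level $k$ then $V_if$ depends only on $w$ and on the functions of lower level. Listing the functions by level gives \eqref{tri}.
\end{proof}

The next result does not assume regularity.

\begin{mypro}\label{uniq}
If the system is triangularizable at every point of $\R^d\times O$, with $O$ open, then statement (i) of Theorem \ref{main} holds.
\end{mypro}

\begin{proof}
Let $X$ be an $O$-valued solution, and let $f(w,x)$ be smooth. It\^o's formula for processes with brackets \cite{RV95}, together with (S1) and (S2), gives
\begin{equation}\label{ito}
f(B_t,X_t)-f(0,X_0)=\lim_{\eps\to0}\frac1\eps\int_0^tV_if(B_s,X_s)B^i_{s,s+\eps}\,ds+\int_0^t\gamma^f_s\,ds,
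\end{equation}
where $\gamma^f=\partial_xf\cdot b+\frac12D^2f(V_i,V_i)$ has bounded paths. Cover $\R^d\times O$ by countably many open sets on which \eqref{tri} holds, with all the functions extended smoothly to the whole space. Along some sequence $\eps\to0$, the limit in \eqref{ito} is almost surely uniform for all these functions $f^k$ and for the coordinates of $x$. Fix a sample point, and an interval $[t_0,t_1]\subset[0,\tau]$ during which $(B,X)$ stays in one set of the cover.

If $H_1,\dots,H_d$ are controlled on $[t_0,t_1]$, then averaging the expansion in (R3) and using \eqref{rho} gives
\begin{equation}\label{fwd}
\frac1\eps\int_s^tH_j(r)B^j_{r,r+\eps}\,dr\longrightarrow\mathcal I_{s,t},\qquad t_0\le s\le t\le t_1 .
\end{equation}
Let $Y^k=f^k(B,X)$. By \eqref{tri}, the integrand in \eqref{ito} for $f^k$ is $a_{ik}(B,Y^1,\dots,Y^{k-1})$. By \eqref{fwd} and induction on $k$, each $Y^k$ is controlled, with these integrands as its derivatives. Hence $X=G(B,Y)$ is controlled, and its derivatives are $V_i(G(w,f))=V_ix=\sigma_i$, evaluated along the path. Now \eqref{ito} for $f=x$, together with \eqref{fwd}, gives
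\begin{equation}\label{exp}
X_{s,t}=\sigma_i(X_s)B^i_{s,t}+(D\sigma_j\sigma_i)(X_s)\BB^{ij}_{s,t}+\int_s^tb(r,X_r)\,dr+O(|t-s|^{3\alpha}).
\end{equation}

Given two solutions, cut the $\sigma_i$ off outside a ball that contains both paths. Countably many cutoffs suffice for all sample points. Let $\Phi$ be the flow of the cut-off fields, and put $z_t=\Phi_t^{-1}(X_t)$. Comparing \eqref{exp} with \eqref{davie}, we find
\[
X_t-\Phi_t(z_s)=\int_s^tb^\circ(r,X_r)\,dr+O(|t-s|^{3\alpha}).
\]
Applying $\Phi_t^{-1}$ gives $z_{s,t}=\int_s^t\beta(r,z_r)\,dr+o(|t-s|)$ uniformly, where
\begin{equation}\label{beta}
\beta(t,z)=D\Phi_t(z)^{-1}\,b^\circ(t,\Phi_t(z)).
\end{equation}
So $\dot z=\beta(t,z)$ on $[t_0,t_1]$. Finitely many such intervals cover $[0,\tau]$. Since $\beta$ is locally Lipschitz in $z$, the two solutions agree.
\end{proof}

\section{Non-uniqueness}

\subsection{Solutions as currents}

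For a smooth $1$-form $\omega$ on $\R^{1+d+n}$, let $\int_{[p,q]}\omega$ denote its integral over the segment from $p$ to $q$. For a continuous path $X$, put
\[
\T_\eps(\omega)(t)=\frac1\eps\int_0^t\Big(\int_{[Z_s,Z_{s+\eps}]}\omega\Big)ds,\qquad0<\eps\le1 .
\]
For $\psi$ with values in $\R^n$, we write $\psi\theta$ for the $1$-form $\sum_k\psi_k\theta^k$. It satisfies $(\psi\theta)(V_i)=0$, and $(\psi\theta)(v)=\psi\cdot v$ for $v\in\R^n$. We say that $X$ has \textit{property (P)} on an interval if the following hold there.

\smallskip
(P1) $X_{s,t}-\sigma_i(X_s)B^i_{s,t}=o(|t-s|^{1/2})$ uniformly.

(P2) For every $\omega$, the increments of $\T_\eps(\omega)$ converge uniformly to those of a path $\T_0(\omega)$.

(P3) $\T_0(\psi\theta)_{s,t}=\int_s^t\psi(Z_r)\cdot b^\circ(r,X_r)\,dr$ for every smooth $\psi$.

\begin{mylem}\label{P}
Property (P) is preserved by concatenation. It is also preserved by smooth changes of the variable $x$, with $\sigma_i$ and $b^\circ$ transformed as vector fields. Outside a fixed null set, (P) on $[0,\tau]$ implies (S1) and (S2), with pathwise limits.
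\end{mylem}

\begin{proof}
By (P1), $X$ is $\alpha$-H\"older. Changing $X$ continuously after time $t$ changes $\T_\eps(\omega)$ on $[0,t]$ by $o(1)$, and the claim about concatenation follows.

Let $F$ be a diffeomorphism in $x$, acting trivially on $(t,w)$. Taylor's formula shows that (P1) is preserved, and that $\int_{[F(p),F(q)]}\omega=\int_{[p,q]}F^*\omega+O(|q-p|^3)$. The resulting error in $\T_\eps$ is $O(\eps^{3\alpha-1})$. The form $\theta$ of the new fields pulls back to $DF\,\theta$. This proves the second claim.

Write $\Delta Z=Z_{s,s+\eps}$. By (P1), $\Delta Z=V_i(Z_s)B^i_{s,s+\eps}+o(\eps^{1/2})$. By (R1), \eqref{rho} and the Cauchy--Schwarz inequality, every $\alpha$-H\"older path $H$ of bilinear forms satisfies
\[
\frac1\eps\int_0^tH_s(\Delta Z,\Delta Z)\,ds\longrightarrow\int_0^tH_s(V_i,V_i)\,ds
\]
uniformly in $t$. This gives (S1). Since $\int_{[Z_s,Z_{s+\eps}]}\omega=\omega(\Delta Z)+\frac12(D_{\Delta Z}\omega)(\Delta Z)+O(\eps^{3\alpha})$, it also gives
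\[
\frac1\eps\int_0^t\omega_{Z_s}(\Delta Z)\,ds\longrightarrow\T_0(\omega)(t)-\frac12\int_0^t(D_{V_i}\omega)(V_i)\,ds .
\]
So all the forward integrals in (S2) exist. For $\omega=\psi\theta$, differentiating $\omega(V_i)=0$ gives $(D_{V_i}\omega)(V_i)=-\psi\cdot D\sigma_i\sigma_i$. By (P3), the limit is then $\int_0^t\psi\cdot b\,ds$, which is (S2).
\end{proof}

In Sections 4.2--4.4 we assume (H2) and the following. The general case is reduced to it in Section 4.5.

\smallskip
\textbf{(H3)} $\sigma_i\in C_b^\infty$, and $b$ is almost surely bounded and Lipschitz in $x$ on $I\times\R^n$. There is a subspace $E\ne0$ of $\R^n$ such that $D\sigma_i(x)E\subset E$ for all $x$ and $i$. There is an open set $O$ of regular points on which $\D_\infty=E$.

\smallskip
We fix an orthonormal basis $(e_k)$ of $E$, and an open set $O_1$ with compact closure in $O$. The component of $\Phi_t(z)$ in $E^\perp$ solves a closed equation, so $D\Phi_t(z)E=E$. The field $\beta$ of \eqref{beta} is bounded and Lipschitz in $z$. From now on, test functions and forms are in $C_b^\infty$. This loses nothing, because paths are bounded.

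\subsection{An algebraic identity}

Let $\Lambda_1,\dots,\Lambda_Q$ be a list of the following operators from $1$-forms to functions:
\[
\omega\mapsto d\omega(e_k,V_i)\quad\text{(type I)},\qquad\omega\mapsto d\omega(e_k,e_l)\quad\text{(type II)}.
\]
We shall see that these are the quantities that oscillations of $X$ can produce. A \textit{$V$-operator} is a finite sum of terms $f(x)V_{i_1}\cdots V_{i_l}$, with $f$ smooth and $l\ge0$.

\begin{mylem}\label{algebra}
There are $V$-operators $P_{kq}$, with coefficients in $C_b^\infty$, such that for all $\psi$ and $k$,
\[
\sum_{q=1}^QP_{kq}\Lambda_q(\psi\theta)=\psi\cdot e_k\qquad\text{on }\R^{1+d}\times O_1 .
\]
\end{mylem}

\begin{proof}
By a partition of unity in $x$, it suffices to work near one point of $O$. Write $\omega=\psi\theta$. Let $\mathcal N$ be the set of maps $\psi\mapsto\sum_qP_q\Lambda_q\omega$, where the $P_q$ are $V$-operators. This set is stable under multiplication by functions of $x$ and under composition on the left with $V_i$. Hence it is stable under composition on the left with any $U\in\mathfrak v$.

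We claim that $(\Lie_U\omega)(\xi)$ belongs to $\mathcal N$ for every $U\in\mathfrak v$ and every $E$-valued field $\xi(x)$. Note that $[U,\xi]$ is again such a field. Since $\omega(V_i)=0$, we have $(\Lie_{V_i}\omega)(\xi)=d\omega(V_i,\xi)\in\mathcal N$. The claim follows by induction on the length of a bracket, because
\[
(\Lie_{[V_i,U]}\omega)(\xi)=V_i\big((\Lie_U\omega)(\xi)\big)-(\Lie_U\omega)([V_i,\xi])-U\big((\Lie_{V_i}\omega)(\xi)\big)+(\Lie_{V_i}\omega)([U,\xi]).
\]

Now let $S$ be an $(n+1)$-bracket as in \eqref{kbr}, so that $\xi$ and $\xi'$ are $E$-valued. Apply \eqref{cartan} to $W_a$ and $W_b'$, multiply by $c_ac_b'$, and sum. This gives
\[
\psi\cdot S=d\omega(\xi,\xi')-\sum_ac_a(\Lie_{W_a}\omega)(\xi')+\sum_bc'_b(\Lie_{W'_b}\omega)(\xi)\in\mathcal N .
\]
Since $\D_{n+2}=E$, Lemma \ref{flag}(b) provides a local frame of $E$ made of such fields $S$. Hence $\psi\cdot e_k\in\mathcal N$.
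\end{proof}

We let $m$ be a bound for the orders of the $P_{kq}$, and we put
\[
\mathcal M_q\omega=\sum_k(P_{kq}\Lambda_q\omega)\,e_k .
\]

\subsection{Oscillations}

For a path $z:I\to\R^n$, we put $X^z_t=\Phi_t(z_t)$ and $J_t=D\Phi_t(z_t)$, and we write $Z^z$ and $\T^z_\eps$ for the associated objects. By \eqref{davie},
\begin{equation}\label{rem}
X^z_{s,t}=\sigma_i(X^z_s)B^i_{s,t}+O\big(|z_{s,t}|+|t-s|^{2\alpha}\big).
\end{equation}

\begin{mylem}\label{lip}
Almost surely, for every Lipschitz path $z$ the limit $\T_0^z(\omega)$ exists, and
\begin{gather}
\sup_{t\le T}|\T^z_\eps(\omega)-\T^z_0(\omega)|\le C\|\omega\|_{C^2}\big(\varrho(\eps)+(1+\|z\|_{\Lip})\eps^{3\alpha-1}\big),\label{rate}\\
\T_0^z(\psi\theta)(t)=\int_0^t\psi(Z^z_s)\cdot J_s\dot z_s\,ds.\label{T0}
\end{gather}
The constant $C$ depends on $z$ only through a bound for $\|z\|_{1/2}$. In particular, $X^z$ has property (P) on any interval in $[0,T]$ on which $\dot z=\beta(t,z)$.
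\end{mylem}

\begin{proof}
Let $\|\omega\|_{C^2}\le1$, $L=1+\|z\|_{\Lip}$ and $Z=Z^z$. The $\alpha$-H\"older seminorm of $Z$ is bounded in terms of $\|z\|_{1/2}$. Put
\[
\Xi_{s,t}=\int_{[Z_s,Z_t]}\omega+\sum_{i<j}d\omega_{Z_s}(V_i,V_j)\,\mathbb A^{ij}_{s,t}.
\]
For $s\le r\le t$, Stokes' formula on a triangle and \eqref{rem} give
\begin{align*}
\Big(\int_{[Z_s,Z_r]}+\int_{[Z_r,Z_t]}-\int_{[Z_s,Z_t]}\Big)\omega&=\tfrac12d\omega_{Z_s}(Z_{s,r},Z_{r,t})+O(|t-s|^{3\alpha})\\
&=\tfrac12d\omega_{Z_s}(V_i,V_j)B^i_{s,r}B^j_{r,t}+O(L|t-s|^{3\alpha}).
\end{align*}
By (R1), the area term in $\Xi$ cancels the main term here. So (R2) gives a path $\T_0^z(\omega)$, starting at $0$, whose increments are $\Xi_{s,t}+O(L|t-s|^{3\alpha})$. Take $t=s+\eps$, divide by $\eps$ and integrate in $s$. The area term contributes $O(\varrho(\eps))$, and \eqref{rate} follows.

Let $\omega=\psi\theta$. By (R4), with all fields evaluated at $Z_s$,
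\[
Z_{s,t}=V_iB^i_{s,t}+(DV_jV_i)\BB^{\circ ij}_{s,t}+(t-s,0,J_sz_{s,t})+O(|t-s|^{3\alpha}).
\]
We have $\omega(\partial_t)=\omega(V_j)=0$, and therefore $(D_{V_i}\omega)(V_j)=-\omega(DV_jV_i)$. Also $\BB^{\circ ij}-\frac12B^iB^j=\mathbb A^{ij}$. Taylor's formula now gives
\[
\int_{[Z_s,Z_t]}\omega=\psi(Z_s)\cdot J_sz_{s,t}+\sum_{i<j}\omega([V_i,V_j])\,\mathbb A^{ij}_{s,t}+O(|t-s|^{3\alpha}).
\]
Since $\omega([V_i,V_j])=-d\omega(V_i,V_j)$, we get $\Xi_{s,t}=\psi(Z_s)\cdot J_sz_{s,t}+O(|t-s|^{3\alpha})$. This proves \eqref{T0}.
\end{proof}

We shall use the \textit{backward averages} $\nu^{-1}\int_{s-\nu}^sa(r)\,dr$ of a progressive process $a$ with bounded paths, extended by zero outside $[0,T]$. They are adapted and Lipschitz, they vanish at $0$, and they converge to $a$ in $L^1[0,T]$ as $\nu\to0$.

The next lemma says that derivatives along the $V_i$ can be read off from the values of a function on the path.

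\begin{mylem}\label{diff}
Let $z$ be an adapted Lipschitz process, and let $a$ be a real progressive process with bounded paths. Let $P$ be a $V$-operator of order at most $m$ with coefficients in $C_b^\infty$, and let $\eta>0$. There is a progressive process $c$ with bounded paths such that, with probability at least $1-\eta$,
\[
\sup_{t\le T}\Big|\int_0^tc_s\,F(Z^z_s)\,ds-\int_0^ta_s\,(PF)(Z^z_s)\,ds\Big|\le\eta\|F\|_{C^{m+1}}\qquad\text{for all }F .
\]
\end{mylem}

\begin{proof}
The coefficients of $P$ can be absorbed into $a$, and the fields $V_i$ can be removed one at a time, starting from the left. So it suffices to treat $P=V_i$ and $\|F\|_{C^2}\le1$. By backward averaging we may assume that $a$ is Lipschitz. For $\delta\le h$, the process
\[
c_s=\delta^{-1}\big(a_{s-\delta}B^i_{s-\delta,s}\mathbf 1_{s\ge\delta}-a_sB^i_{s,s+\delta}\big)
\]
is progressive. Writing $Z=Z^z$ and using \eqref{rem}, we have
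\begin{align*}
\int_0^tc_sF(Z_s)\,ds&=\frac1\delta\int_0^ta_sB^i_{s,s+\delta}\big(F(Z_{s+\delta})-F(Z_s)\big)ds+O(\delta^\alpha)\\
&=\frac1\delta\int_0^ta_s\,V_jF(Z_s)\,B^i_{s,s+\delta}B^j_{s,s+\delta}\,ds+O(\delta^{3\alpha-1}).
\end{align*}
By (R1) and \eqref{rho}, this converges almost surely to $\int_0^ta_sV_iF(Z_s)\,ds$, uniformly in $t$ and $F$. A small enough deterministic $\delta$ therefore works.
\end{proof}

We now define oscillating profiles $g_0,g_1,g_2$ at scale $\delta$, and a function $\lambda$. In both types $g_0\equiv\delta^{1/2}$.

\smallskip
\textit{Type I, with index $i$.} Let $\varphi(s)=\sqrt2\sin(\pi s)\mathbf 1_{[0,1]}(s)$, and let $G_k=\delta^{-1/2}\int\varphi(s/\delta-k)\,dB^i_s$ for $k\ge0$. Put $g_2=0$ and
\[
g_1(s)=\Big(\frac{\pi\delta}2\Big)^{1/2}\sum_{k\ge0}\operatorname{sign}(G_k)\,\varphi(s/\delta-k),\qquad
\lambda(\rho)=\frac1\rho\int_0^\rho\!\!\int_\R\varphi(s)\varphi(s+r)\,ds\,dr .
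\]

\textit{Type II.} Put
\[
g_1(s)=(\delta/\pi)^{1/2}\cos(2\pi s/\delta),\qquad g_2(s)=(\delta/\pi)^{1/2}\sin(2\pi s/\delta),\qquad\lambda(\rho)=\frac{\sin2\pi\rho}{2\pi\rho}.
\]
In both types, $|g_l|\le C\delta^{1/2}$ and $|\dot g_l|\le C\delta^{-1/2}$ with a deterministic $C$. The profiles are $\mathbb H$-adapted if $\delta\le h$. The function $\lambda$ is Lipschitz, with $|\lambda|\le1$, $\lambda(0)=1$ and $\lambda(\infty)=0$. For paths $a_1,a_2$ in $\R^n$, we set
\begin{equation}\label{Theta}
\Theta^z(\omega)(t)=
\begin{cases}
\int_0^td\omega_{Z^z_s}\big(J_sa_1(s),V_i\big)\,ds&\text{in type I},\\[1mm]
\int_0^td\omega_{Z^z_s}\big(J_sa_1(s),J_sa_2(s)\big)\,ds&\text{in type II}.
\end{cases}
\end{equation}

\begin{mylem}\label{res}
Let $\tilde z=z+g_0a_0+g_1a_1+g_2a_2$. Almost surely, for every $K$,
\[
\T^{\tilde z}_\eps(\omega)(t)-\T^z_\eps(\omega)(t)-\lambda(\eps/\delta)\,\Theta^z(\omega)(t)\longrightarrow0\qquad(\delta\to0),
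\]
uniformly in $\eps\in[0,1]$, $t\le T$, $\|\omega\|_{C^2}\le1$, and paths $z,a_0,a_1,a_2$ of Lipschitz norm at most $K$.
\end{mylem}

The proof is in the Appendix. The uniformity in $\eps$ is what allows us to add infinitely many oscillations and keep the forward integrals.

\subsection{The iteration}

Call a process $z$ on $I$ \textit{admissible} if it is adapted and Lipschitz, $z_0=x_0$, and $\dot z-\beta(t,z)\in E$ almost everywhere. The $E$-component of an admissible process is free, and it determines the $E^\perp$-component through an ordinary differential equation. By Gronwall's inequality, if the $E$-component changes by $\zeta$ with $\zeta_0=0$, then the other component changes by a path $\zeta^\perp$ with
\begin{equation}\label{perp}
\|\zeta^\perp\|_{\Lip}\le C\|\zeta\|_\infty ,
\end{equation}
where $C$ depends only on $\beta$. By \eqref{T0}, the error in (P3) for an admissible $z$ is
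\begin{equation}\label{R}
R^z(\psi)(t):=\T^z_0(\psi\theta)(t)-\int_0^t\psi(Z^z_s)\cdot b^\circ(s,X^z_s)\,ds=\int_0^t\psi(Z_s^z)\cdot\gamma_s\,ds .
\end{equation}
Here $\gamma=J(\dot z-\beta(\cdot,z))$ is $E$-valued and has a progressive version with bounded paths.

\begin{mypro}\label{step}
Let $z$ be admissible and $\eta>0$. There are an admissible $\tilde z$ and functions $\mu_q:[0,1]\to[-1,1]$ with $\mu_q(0)=1$ such that, with probability at least $1-\eta$, we have $\|\tilde z-z\|_{1/2}\le\eta$ and
\begin{equation}\label{stepeq}
\Big|\T_\eps^{\tilde z}(\omega)(t)-\T^z_\eps(\omega)(t)+\sum_{q=1}^Q\mu_q(\eps)R^z(\mathcal M_q\omega)(t)\Big|\le\eta\|\omega\|_{C^{m+2}}
\end{equation}
for all $\eps\in[0,1]$, $t\le T$ and $\omega$.
\end{mypro}

\begin{proof}
We say that a quantity is \textit{small} if it is bounded by a prescribed multiple of $\|\omega\|_{C^{m+2}}$, uniformly in $t$, $\eps$ and $\omega$, outside an event of prescribed probability. All parameters chosen below are deterministic.

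\smallskip
\noindent(i) \textit{Amplitudes.} Apply Lemma \ref{diff} to $a=-\gamma\cdot e_k$, $P=P_{kq}$ and $F=\Lambda_q\omega$, and sum over $k$. We obtain a process $c_q$ such that
\[
\int_0^\cdot c_q(s)\,(\Lambda_q\omega)(Z^z_s)\,ds+R^z(\mathcal M_q\omega)
\]
is small. If $\Lambda_q\omega=d\omega(e_k,V_i)$, let $a_1^q$ be a backward average of $c_qJ^{-1}e_k$, and let $a_2^q=0$. If $\Lambda_q\omega=d\omega(e_k,e_l)$, choose $a_1^q$ in the same way, and then let $a_2^q$ be a backward average of $J^{-1}e_l$. These processes are $E$-valued, adapted and Lipschitz, and they vanish at $0$.

For a path $y$, let $\Theta_q^y$ be the functional \eqref{Theta} with base path $y$, the type of $\Lambda_q$, and these amplitudes. If the averaging windows are short enough, then
\begin{equation}\label{small}
\Theta_q^z(\omega)+R^z(\mathcal M_q\omega)\quad\text{is small}.
\end{equation}
The amplitudes are now fixed. By (R4),
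\begin{equation}\label{cont}
|\Theta_q^y(\omega)-\Theta_q^z(\omega)|\le C\|y-z\|_\infty\|\omega\|_{C^2}.
\end{equation}

\noindent(ii) \textit{Spreading over many scales.} We modify $z$ successively $NQ$ times, $N$ times for each $q$, using pairwise distinct scales $\delta\le h$. A modification for $q$ adds to the $E$-component the path
\[
\zeta=N^{-1}g_1a_1^q\quad\text{(type I)},\qquad\zeta=N^{-1/2}(g_1a_1^q+g_2a_2^q)\quad\text{(type II)},
\]
and then recomputes the $E^\perp$-component. The result is again admissible. We have $\zeta_0=0$ and
\[
|\zeta_{s,t}|\le CN^{-1/2}\min(\delta^{1/2},\delta^{-1/2}|t-s|),
\]
with $C$ independent of $N$ and $\delta$. The sum of these minima over all dyadic $\delta$ is at most a constant times $|t-s|^{1/2}$. Apply \eqref{perp} to the sum of the perturbations. We find that every intermediate path $y$, and the final path $\tilde z$, is within $CN^{-1/2}$ of $z$ in $\|\cdot\|_{1/2}$, whichever scales are chosen. Fix $N$ so large that $CN^{-1/2}\le\eta$ with the required probability, and that the right-hand side of \eqref{cont} is small.

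\smallskip
\noindent(iii) \textit{Choice of the scales.} We choose the scales one after another. Let $y$ be the current path. The modified path has the form treated in Lemma \ref{res}, with $a_0=\delta^{-1/2}\zeta^\perp$. By \eqref{perp}, the Lipschitz norm of $a_0$ is bounded independently of $\delta$. So the modification changes $\T_\eps(\omega)$ by $N^{-1}\lambda(\eps/\delta)\Theta_q^y(\omega)$, plus an error that tends to zero almost surely as $\delta\to0$. Choose $\delta$ so that $NQ$ times this error is small.

Let $\mu_q(\eps)$ be the average of $\lambda(\eps/\delta)$ over the $N$ scales used for $q$. Summing the changes and using \eqref{cont} and \eqref{small}, we obtain \eqref{stepeq}.
\end{proof}

\begin{mypro}\label{limit}
Let $z^0$ be admissible and $\eta>0$. There is a continuous adapted process $z$, with $z_0=x_0$ and $\mathbb P(\|z-z^0\|_{1/2}>\eta)\le\eta$, such that almost surely $X^z$ has property (P) on every interval $[0,t_1]\subset[0,T]$ during which it stays in $O_1$.
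\end{mypro}

\begin{proof}
Obtain $z^{\nu+1}$ from $z^\nu$ by Proposition \ref{step}, with tolerance $2^{-\nu-1}\eta$. We write $\T^\nu_\eps$, $R^\nu$ and $X^\nu$ for the objects attached to $z^\nu$. By the Borel--Cantelli lemma, almost surely the conclusions of that proposition hold for all large $\nu$. Hence $z^\nu$ converges in $\|\cdot\|_{1/2}$ to a process $z$, with $\|z^\nu-z\|_{1/2}\le C2^{-\nu}$, and the stated probability bound holds. As a limit of Lipschitz paths in this norm, $z$ satisfies $z_{s,t}=o(|t-s|^{1/2})$ uniformly. So (P1) follows from \eqref{rem}.

Fix a sample point and $t_1$ as in the statement. For large $\nu$, the path $X^\nu$ also stays in $O_1$ during $[0,t_1]$. All the estimates below are uniform on $[0,t_1]$. Since $\gamma$ in \eqref{R} is $E$-valued, Lemma \ref{algebra} gives
\[
\sum_qR^\nu\big(\mathcal M_q(\psi\theta)\big)=R^\nu(\psi).
\]
Thus \eqref{stepeq}, with $\eps=0$ and $\omega=\psi\theta$, reads
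\[
\big|\T_0^{\nu+1}(\psi\theta)-\T_0^\nu(\psi\theta)+R^\nu(\psi)\big|\le C2^{-\nu}\|\psi\|_{C^{m+2}} .
\]
By the definition \eqref{R}, the expression inside the absolute value equals $R^{\nu+1}(\psi)$ plus the change in the drift term. That change is at most $C2^{-\nu}\|\psi\|_{C^1}$. Therefore
\begin{equation}\label{Rsmall}
|R^{\nu+1}(\psi)|\le C2^{-\nu}\|\psi\|_{C^{m+2}}
\end{equation}
for all large $\nu$. The order $m+2$ does not depend on $\nu$. The operators $\mathcal M_q$ have order at most $m+1$, so inserting \eqref{Rsmall} into \eqref{stepeq} gives, for all large $\nu$,
\[
\sup_{\eps\in[0,1]}|\T_\eps^{\nu+1}(\omega)-\T^\nu_\eps(\omega)|\le C2^{-\nu}\|\omega\|_{C^{2m+3}} .
\]
Hence $\T_\eps^\nu(\omega)$ converges as $\nu\to\infty$, uniformly in $\eps\in[0,1]$. For $\eps>0$ the limit is $\T^z_\eps(\omega)$, because $X^\nu\to X^z$ uniformly. Each $\T^\nu_\eps(\omega)$ is continuous at $\eps=0$, by Lemma \ref{lip}. So (P2) holds, with $\T_0^z=\lim\T_0^\nu$. Letting $\nu\to\infty$ in \eqref{R} and using \eqref{Rsmall} gives (P3).
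\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{wild}]
(a) By Lemma \ref{flag} and the Frobenius theorem, there are coordinates $x=(x',x'')$ on a small cube centered at $x_0$ in which $\D_\infty$ is the constant space $E=\{x''=0\}$. By Lemma \ref{P} we may work in these coordinates. By invariance, the components $\sigma_i''$ depend only on $x''$. Multiply $\sigma_i''$ by a cutoff function of $x''$, and multiply $\sigma'_i$ and $b^\circ$ by a cutoff function of $x$. Then (H3) holds, with $O$ a smaller cube on which nothing has been changed. Let $O_1$ and $O_2$ be cubes centered at $x_0$, with $\overline{O_2}\subset O_1$ and $\overline{O_1}\subset O$.

For $c=1,\dots,M$, let $z^{0,c}$ solve $\dot z=\beta(t,z)+ce_1$ with $z_0=x_0$. These processes are admissible, and no two of them agree on an interval $[0,t_0]$ with $t_0>0$. Choose $t_0\le T$ so that, with probability at least $1-\eta/2$, all the paths $\Phi_t(z_t^{0,c})$ stay in $O_2$ for $t\le t_0$.

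Apply Proposition \ref{limit} to each $z^{0,c}$. If the tolerance is small enough, then with probability at least $1-\eta$ the resulting processes $X^c$ stay in $O_2$ during $[0,t_0]$ and are pairwise distinct there. Let $\tau$ be the minimum of $T$ and the first time one of them leaves $O_2$. Each $X^c$ has property (P) on $[0,\tau]$, and Lemma \ref{P} completes the proof.

(b) Here $\D_k=\R^n$ for all $k$, so (H3) holds with $E=O=\R^n$. Choose a ball $O_2\ni x_0$ that contains the closed $\eta$-neighborhood of $\Gamma([0,T])$ with probability at least $1-\eta/2$. Let $O_1$ be a ball containing $\overline{O_2}$.

Let $z^0-x_0$ be a backward average of the continuous process $\Phi_t^{-1}(\Gamma_t)-x_0$, which vanishes at $0$. Then $z^0$ is admissible. Apply Proposition \ref{limit}. If the window and the tolerance are small enough, then $\sup_{t\le T}|X_t^z-\Gamma_t|\le\eta$ with probability at least $1-\eta/2$.

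Let $\tau$ be the minimum of $T$ and the exit time of $X^z$ from $O_2$. After $\tau$, replace $z$ by the solution of $\dot z=\beta(t,z)$ that starts from $z_\tau$. By Lemmas \ref{lip} and \ref{P}, this gives an adapted solution on $[0,T]$. With probability at least $1-\eta$, we have $\tau=T$ and this solution is within $\eta$ of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{triang} gives (ii)$\Rightarrow$(iii), and Proposition \ref{uniq} gives (iii)$\Rightarrow$(i). If (ii) fails, then Theorem \ref{wild}(a), with $b=0$ and $\mathcal H_t=\mathcal F_{t+1}$, shows that (i) fails.
\end{proof}

\section{Linear case under inside information}

Consider the state equation of the LQ problem with several noises and constant matrices:
\begin{equation}\label{lq}
d^-X_t=(AX_t+A'u_t)\,dt+(C_iX_t+C_i'u_t)\,d^-B^i_t,\qquad t\in[0,T].
\end{equation}
The control $u$ is a possibly anticipating process with Lipschitz paths. It is added to the state, as in Remark \ref{control}. Let $\mathfrak l$ be the matrix Lie algebra generated by $C_1,\dots,C_d$.

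\begin{mythm}\label{linear}
(a) If $\mathfrak l$ is solvable, then \eqref{lq} has exactly one solution on $[0,T]$, for every such control and every random initial value.

(b) If $\mathfrak l$ is not solvable, there is an open dense set of initial values $x_0$ with the following property. For $u=0$ and every filtration $\mathbb H$ as in (H2), equation \eqref{lq} has infinitely many $\mathbb H$-adapted solutions on $[0,T]$ starting at $x_0$.
\end{mythm}

\begin{proof}
The state $\hat x=(x,u)$ solves a linear equation with noise matrices
\[
\hat C_i=\begin{pmatrix}C_i&C_i'\\0&0\end{pmatrix}.
\]
The flow is linear and $\beta$ is affine, so $\dot z=\beta(t,z)$ has a global solution from any time and any point. The proof of Lemma \ref{lip} uses the flow only on a bounded set. Hence $\Phi_t(z_t)$ has property (P). This proves existence. It also shows that any local solution with property (P) can be continued to $[0,T]$.

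(a) The Lie algebra generated by the $\hat C_i$ maps onto $\mathfrak l$ with abelian kernel, so it is solvable. By Lie's theorem, there is a basis $(\ell_k)$ of complex linear forms with
\[
\ell_k\hat C_i=\lambda_{ik}\ell_k+\sum_{l<k}c_{ikl}\ell_l .
\]
Put $f^k=\exp(-\lambda_{jk}w^j)\,\ell_k(\hat x)$. Then
\[
V_if^k=\sum_{l<k}c_{ikl}\exp\big((\lambda_{jl}-\lambda_{jk})w^j\big)f^l ,
\]
and $\hat x$ is a smooth function of $(w,f)$. Taking real and imaginary parts gives \eqref{tri} everywhere. Proposition \ref{uniq} gives uniqueness.

(b) For $u=0$ we have $\sigma_i(x)=C_ix$, and $\g$ is finite-dimensional and not solvable. Its derived series ends in a subalgebra $\mathfrak p\subset\g'$ with $[\mathfrak p,\mathfrak p]=\mathfrak p\ne0$.

We have $\mathfrak p\subset\h_1(x)=\g'$. If $\mathfrak p\subset\h_k(x)$, then the values at $x$ of $\mathfrak p=[\mathfrak p,\mathfrak p]$ lie in $\D_{k+1}(x)$, so $\mathfrak p\subset\h_{k+1}(x)$. Thus $\D_\infty(x)$ contains the values of $\mathfrak p$ at $x$, and it is nonzero outside a proper linear subspace.

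By Corollary \ref{regular}, the regular points outside this subspace form an open dense set. At each of them, apply Theorem \ref{wild}(a), and continue the solutions to $[0,T]$ as above. Since $M$ is arbitrary, there are infinitely many solutions.
\end{proof}

\section{Examples}

\noindent\textbf{One noise.} If $d=1$, or more generally if the $\sigma_i$ commute, then $\g'=0$. Every point is regular, and uniqueness holds in every dimension. With Remark \ref{control}, this recovers the uniqueness result of \cite{YS} when the diffusion coefficient is smooth and deterministic.

\medskip
\noindent\textbf{A scalar state with two noises.} For $d^-X=b\,dt+d^-B^1+X\,d^-B^2$, we have $\g'=\R\partial_x$ and $\D_2=0$, so uniqueness holds. Now consider
\begin{equation}\label{circle}
d^-X_t=\cos X_t\,d^-B^1_t+\sin X_t\,d^-B^2_t .
\end{equation}
Its It\^o solution is a Brownian motion. Here $\g=\g'=\operatorname{span}\{\partial_x,\cos x\,\partial_x,\sin x\,\partial_x\}$ and $\D_2=\R$. The last identity in the proof of Lemma \ref{algebra} becomes
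\[
\psi=\cos x\,\partial_x(\psi\sin x)-\sin x\,\partial_x(\psi\cos x).
\]
By Theorem \ref{wild}(b), under (H2) the adapted solutions of \eqref{circle} are dense among continuous adapted processes with the same initial value. All of them satisfy $[X,X]_t=t$ and It\^o's formula.

This affects the control problem directly. Under the assumptions of Theorem \ref{wild}(b), fix the control and let $g$ be a bounded continuous terminal reward. Taking $\Gamma$ deterministic, we see that the values $\mathbb E\,g(X_T)$, over all adapted solutions, are dense in $[\inf g,\sup g]$.

\medskip
\noindent\textbf{A linear system.} The noise matrices of $d^-X^1=X^2\,d^-B^1$, $d^-X^2=X^1\,d^-B^2$ generate $\mathfrak{sl}_2(\R)$. Here $\D_2(x)=\R^2$ for $x\neq0$, so uniqueness fails from every nonzero initial value.

\medskip
\noindent\textbf{Solvability is not the criterion for nonlinear systems.} On $\R^2$, let $\sigma_1=\partial_x$ and $\sigma_2=(1+xy)\partial_y$. Then $\g'$ is contained in the span of $y\partial_y$ and the fields $x^k\partial_y$, $k\ge0$, so $\g$ is solvable. However, $\g'$ contains $y\partial_y=[\sigma_1,\sigma_2]$ and $\partial_y=[\sigma_2,y\partial_y]$, and the bracket of these two fields is $\pm\partial_y$. Thus $\D_\infty=\R\partial_y$ everywhere, and uniqueness fails from every point.

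\medskip
\noindent\textbf{The typical case.} The projective vector fields on $\R^n$ form a copy of $\mathfrak{sl}_{n+1}(\R)$. This algebra spans $\R^n$ at every point, equals its derived algebra, and is generated by two elements. So for $d\ge2$, the determinant of some $n$ elements of $[\g',\g']$ at $x_0$ is a nonzero polynomial in a finite jet of $(\sigma_1,\sigma_2)$. Where this polynomial does not vanish, $\D_\infty=\R^n$ near $x_0$, and Theorem \ref{wild}(a) applies.

\section{Concluding remarks}

For smooth diffusion fields, we have characterized uniqueness for forward SDEs on the set of regular points, and for linear systems with constant noise matrices on the whole space. In both cases uniqueness holds exactly when a flow transformation makes the system triangular. Otherwise It\^o's formula does not single out the state. An insider control problem then needs a further condition, such as a semimartingale property of the noise or the expansion \eqref{exp}.

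Two questions remain open. Theorem \ref{main} does not cover the singular points of a nonlinear system, where only the sufficient condition of Proposition \ref{uniq} is available. Also, we have not treated controls with non-Lipschitz paths in the diffusion coefficient.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{avg}]
Put $M_\delta(\eps,t)=\int_0^t\kappa_{\delta,\eps}(s)\,ds$. By (i) and (ii), $|\mathbb EM_\delta(\eps,t)|\le C\delta^{0.93}$.

Cut $[0,t]$ into blocks of length $3\delta^{0.9}$. The centered integrals over the even blocks are independent, and so are those over the odd blocks. There are $O(\delta^{-0.9})$ blocks, and each integral has $L^p$ norm $O(\delta^{0.83})$. The Marcinkiewicz--Zygmund inequality gives
\[
\|M_\delta(\eps,t)\|_{L^p}\le C_p\delta^{0.38}\qquad(p\ge2),
\]
with deterministic constants.

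A grid of mesh $\delta^7$ in $(\eps,t)$ has $O(\delta^{-14})$ points. Taking $p=200$, the probability that $|M_\delta|>\delta^{0.3}$ at some grid point is $O(\delta^2)$, which is summable over dyadic $\delta$. By (ii), passing to a nearest grid point changes $M_\delta$ by at most $CK\delta^{0.43}$. So almost surely $\sup|M_\delta|\le2\delta^{0.3}$ for all small $\delta$.

Finally, let $\|f\|_\alpha\le1$. Replacing $f$ by a step function with steps of length $\delta^{0.2}$, we get
\[
\Big|\int_0^tf\,\kappa_{\delta,\eps}\,ds\Big|\le CK\delta^{0.2\alpha-0.07}+C\delta^{0.3-0.2}.
\]
This tends to zero, since $0.2\alpha=0.098$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{res}]
Write $Z=Z^z$, $\tilde Z=Z^{\tilde z}$, $v=\tilde Z-Z$ and $A_l=Ja_l$. We have $\|\tilde z\|_{1/2}\le C$ and $\|\tilde z\|_{\Lip}\le C\delta^{-1/2}$. By (R4), the paths $Z$, $\tilde Z$ and $A_l$ are $\alpha$-H\"older uniformly in $\delta$, and
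\begin{equation}\label{v}
v_s=\sum_{l=0}^2g_l(s)A_l(s)+O(\delta)=O(\delta^{1/2}).
\end{equation}

\noindent(i) \textit{An expansion for $\delta^{1.1}\le\eps\le1$.} Let $\Delta$ denote increments from $s$ to $s+\eps$. Apply Stokes' formula to the surface
\[
\Sigma(p,q)=Z_s+q\Delta Z+p(v_s+q\Delta v),\qquad(p,q)\in[0,1]^2 .
\]
With $H_s=\int_{[Z_s,\tilde Z_s]}\omega$, it gives
\[
\int_{[\tilde Z_s,\tilde Z_{s+\eps}]}\omega-\int_{[Z_s,Z_{s+\eps}]}\omega=\Delta H+\int_0^1\!\!\int_0^1d\omega_{\Sigma(p,q)}\big(v_s+q\Delta v,\ \Delta Z+p\Delta v\big)\,dp\,dq .
\]
Since $|H|\le C\delta^{1/2}$, the term $\Delta H$ contributes $O(\delta^{1/2})$ to $\T_\eps^{\tilde z}-\T_\eps^z$. If we freeze $d\omega$ at $Z_s$, the double integral becomes
\[
\tfrac12\,d\omega_{Z_s}(v_s+v_{s+\eps},\Delta Z)+\tfrac12\,d\omega_{Z_s}(v_s,v_{s+\eps}).
\]
Next replace $\Delta Z$ by $V_j(Z_s)\Delta B^j$, $v_s$ by $\sum g_l(s)A_l(s)$, and $v_{s+\eps}$ by $\sum g_l(s+\eps)A_l(s)$. By \eqref{rem} and \eqref{v}, the freezing and these replacements cost at most $C\delta^{1/2}(\delta^{1/2}+\eps^\alpha)^2$. After division by $\eps\ge\delta^{1.1}$, this is $O(\delta^{0.4})$. Therefore
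\begin{equation}\label{kern}
\T_\eps^{\tilde z}(\omega)(t)-\T_\eps^z(\omega)(t)=\sum_{l,j}\int_0^td\omega_{Z_s}(A_l,V_j)\,\kappa_{lj}\,ds+\sum_{l<l'}\int_0^td\omega_{Z_s}(A_l,A_{l'})\,\kappa'_{ll'}\,ds+O(\delta^{0.4}),
\end{equation}
where
\[
\kappa_{lj}(s)=\frac{\big(g_l(s)+g_l(s+\eps)\big)B^j_{s,s+\eps}}{2\eps},\qquad
\kappa'_{ll'}(s)=\frac{g_l(s)g_{l'}(s+\eps)-g_{l'}(s)g_l(s+\eps)}{2\eps}.
\]
The coefficients of these kernels in \eqref{kern} are bounded in $\|\cdot\|_\alpha$. Since $|\Delta g_l|\le C\eps^{1/2}$, all the kernels are bounded by $K'\delta^{1/2}\eps^{\alpha-1}$, where $K'$ has all moments.

\smallskip
\noindent(ii) \textit{The range $\eps\ge\delta^{0.9}$.} The kernels are $O(\delta^{0.041})$, and $\lambda(\eps/\delta)\to0$ uniformly. The claim follows in this range.

\smallskip
\noindent(iii) \textit{The range $\delta^{1.1}\le\eps\le\delta^{0.9}$.} The kernels are bounded by $K'\delta^{-0.061}$. The bounds on $g_l$ and $\dot g_l$, together with (R1), show that they satisfy the H\"older bound in Lemma \ref{avg}(ii). They depend only on the increments of $B$ on $[s-\delta,s+\eps+\delta]$, and their expectations are $\delta$-periodic. We compute the averages of these expectations over a period.

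In type I, $G_k$ is standard Gaussian, and Gaussian regression gives
\[
\mathbb E\big[\operatorname{sign}(G_k)B^j_{s,s+\eps}\big]=\mathbf 1_{j=i}\Big(\frac2{\pi\delta}\Big)^{1/2}\int_s^{s+\eps}\varphi(r/\delta-k)\,dr .
\]
So the average of $\mathbb E\kappa_{1j}$ is $\mathbf 1_{j=i}\lambda(\eps/\delta)$. The kernels $\kappa_{0j}$ and $\kappa'_{01}$ have expectation zero, and the remaining kernels vanish.

In type II, all the $\kappa_{lj}$ have expectation zero, and $\kappa'_{01}$ and $\kappa'_{02}$ have average zero. The kernel $\kappa'_{12}$ is identically equal to $\lambda(\eps/\delta)$.

Apply Lemma \ref{avg} to each kernel minus its average. It shows that the right-hand side of \eqref{kern} equals $\lambda(\eps/\delta)\Theta^z(\omega)(t)+o(1)$, with the required uniformity.

\smallskip
\noindent(iv) \textit{The range $0\le\eps\le\delta^{1.1}$.} By \eqref{rate}, both $\T^z_\eps(\omega)$ and $\T^{\tilde z}_\eps(\omega)$ differ from their values at $\eps=\delta^{1.1}$ by at most
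\[
C\big(\varrho(\delta^{1.1})+\delta^{-1/2}\delta^{1.1(3\alpha-1)}\big)=C\big(\varrho(\delta^{1.1})+\delta^{0.017}\big),
\]
which tends to zero. Also $\lambda(\eps/\delta)\to1$ uniformly in this range. So the claim follows from the case $\eps=\delta^{1.1}$, which was treated in (iii).
\end{proof}

\end{document}
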